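# Jam clearance by vehicular admission control in urban traffic networks: capacity condition, clearing time and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vehicular admission control (VAC) regulates the vehicles that enter each region of a city, but not the flows between regions. Ramp, Kasis and Timotheou showed how it can stabilize an operating point locally. This paper asks whether it can remove a jam that has already formed. We use their model, which has fixed split ratios and no limit on transfers into a region. The macroscopic fundamental diagrams are concave, known, and vanish at zero and jam density, and any nonnegative admission rates are allowed. We show that gridlock can be avoided from every state below jam density, if necessary by admitting additional vehicles. All such states can be returned to free flow, for all region lengths, if and only if each region runs at capacity in some equilibrium. Without this condition, clearance can be possible but very slow. We construct planar acyclic networks, with parameters from a fixed finite set, in which a jam in a single region can be cleared, but only in exponential time and by admitting exponentially many vehicles. Deciding whether a given jam can be cleared is PSPACE-hard for general networks with triangular diagrams.

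## I. Introduction

A congested urban region releases fewer vehicles the fuller it becomes, so a temporary overload can end in gridlock. The macroscopic fundamental diagram (MFD) describes this effect and underlies regional traffic control [1]. Perimeter control meters the flows between regions. Vehicular admission control (VAC) leaves those flows alone and decides when waiting vehicles start their trips.

Ramp, Kasis and Timotheou [2] gave passivity conditions under which decentralized VAC schemes stabilize an equilibrium of an arbitrary network. Their theorem is local. Their simulations go further and show congested regions recovering after a controller outage. This raises the question of which jams VAC can clear at all. The obstacle is that VAC can add vehicles but cannot remove them or hold them at a border. A recovering region must pass through its critical density, where it sends its largest possible flow to its neighbours.

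The closest global results concern other actuators or other dynamics. Haddad and Geroliminis [3] computed regions of attraction for two regions under perimeter control. Kontorinaki, Karafyllis and Papageorgiou [4] studied a discrete-time model in which a crowded cell limits its own inflow. They globally stabilized acyclic networks by reducing external inflows, and showed that cycles obstruct this. In monotone flow networks [5], admitting fewer vehicles never raises any density. The model of [2] is not monotone, and we find that neither reducing inflows nor acyclicity guarantees recovery in it.

Two earlier ideas are used below. Creating congestion upstream to protect a bottleneck is familiar from motorway control with speed limits [6]. Our hardness proof starts from the sliding token problem of Hearn and Demaine [7]. Hardness is also known for the optimal control of stochastic queueing networks [8], whereas the system here is a deterministic single-commodity fluid with an input at every node.

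**Contributions.** For the model and assumptions of Section II, we prove the following.

1. Gridlock can be avoided from every state below jam density. If the network has an edge, the worst-case admission rate needed at distance $\mu$ from jam is of order $1/\mu$ (Theorem 1).
2. Every such state can be cleared, for all region lengths, exactly when an explicit inequality between capacities holds. The topology is arbitrary (Theorem 2).
3. In a family of planar acyclic networks with $4m-3$ regions and a fixed set of parameters, the least time to clear one jammed region grows like the $m$th Fibonacci number (Theorem 3).
4. Deciding whether a given state can be cleared is PSPACE-hard (Theorem 4).

We know of no earlier results of these kinds for VAC. The lower bounds hold for all nonnegative inputs, so they apply to every VAC scheme, including centralized and predictive ones. The positive results construct open-loop inputs from known MFDs.

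**Paper structure.** Section II gives the model and the problem. Sections III and IV treat gridlock avoidance and jam clearance. Section V treats clearing time and complexity. Section VI examines the two networks of [2], and Section VII concludes. The main proofs are in the appendices.

**Notation.** Vectors are bold, and inequalities between them are entrywise. We write $\mathbf 1$ for the all-ones vector and $\mathbf e_i$ for the $i$th unit vector. Relations involving time derivatives hold almost everywhere.

## II. Problem Formulation

### A. Model description

Region $i\in\mathcal N=\{1,\dots,n\}$ has length $L_i>0$, density $\rho_i$ and outflow $g_i(\rho_i)$. The function $g_i$ includes the uncertainty term of [2]. A fraction $w_{ij}\ge0$ of the outflow enters region $j\ne i$, and the remaining fraction $w_{ii}\ge0$ ends its trip. Let $W$ be the matrix with off-diagonal entries $w_{ij}$ and zero diagonal.

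We use the accumulations $x_i=L_i\rho_i$ as states and write $q_i=g_i(x_i/L_i)$. The dynamics of [2] are then

$$\dot{\mathbf x}=-(I-W^T)\mathbf q+\mathbf u, \tag{1}$$

where $\mathbf u$ is the vector of admission rates.

**Assumption 1.**

(i) Each $g_i$ is concave and Lipschitz on $[0,\rho_i^J]$, vanishes at both endpoints, and has a unique maximizer $\rho_i^C$.

(ii) The spectral radius of $W$ is less than one.

The endpoint condition and (ii) are additions to the hypotheses of [2], and both nominal networks simulated there satisfy them. Condition (ii) holds whenever all $w_{ii}$ are positive.

Write $C_i=g_i(\rho_i^C)$ for the capacity, $x_i^C=L_i\rho_i^C$ for the critical accumulation and $N_i=L_i\rho_i^J$ for the jam accumulation. Region $i$ is *congested* if $x_i>x_i^C$. *Gridlock* occurs when some $x_i$ reaches $N_i$, since that region then releases nothing. Let $\mathcal X=\prod_i[0,N_i)$.

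**Definition 1.** A locally Lipschitz path in $\mathcal X$ is *admissible* if the input that it determines through (1) satisfies $\mathbf u\ge\mathbf 0$. A state is *reachable* from another if an admissible path leads to it in finite time. An admissible path on $[0,\infty)$ *clears* its initial state by time $t_c$ if $\mathbf x(t)\le\mathbf x^C$ for all $t\ge t_c$. A state is *clearable* if such a path exists for some $t_c$.

As in [2], the stock of waiting vehicles is not modelled. We take it to be unlimited.

### B. Problem statement

**Problem 1.** For (1) under Assumption 1, determine

(i) from which states gridlock can be avoided,

(ii) in which networks every state is clearable,

(iii) how long clearance can take, and how hard it is to decide whether it is possible.

Assumption 1 is in force throughout.

## III. Gridlock Avoidance

Define

$$\mathcal Q=\{\mathbf q:\ \mathbf q<\mathbf C,\ (I-W^T)\mathbf q>\mathbf 0\}.$$

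This set is open and convex. Since $(I-W^T)^{-1}=\sum_{k\ge0}(W^T)^k$, its elements are positive, and it contains $s(I-W^T)^{-1}\mathbf 1$ for all small $s>0$.

For $S\subseteq\mathcal N$ and $\mathbf q\in\mathcal Q$, let $\mathbf x^*(S,\mathbf q)$ be the state with outflows $\mathbf q$ whose set of congested regions is $S$. It is an equilibrium with positive input, and we call it a *strict equilibrium*.

**Lemma 1.**

(i) If $\mathbf x,\mathbf y\in\mathcal X$ and $\mathbf x<\mathbf y$, then $\mathbf y$ is reachable from $\mathbf x$.

(ii) Strict equilibria with the same set $S$ are reachable from one another.

*Proof.* Let $B=\sum_iC_i$, which bounds the flow into any region from its neighbours. For (i), traverse the segment from $\mathbf x$ to $\mathbf y$ so fast that $\dot{\mathbf x}\ge B\mathbf 1$.

For (ii), join the two outflow vectors by a segment in $\mathcal Q$. On it, $(I-W^T)\mathbf q\ge c\mathbf 1$ for some $c>0$. The inverse of each branch of an MFD is convex or concave, hence Lipschitz on compact subsets of $(0,C_i)$. The corresponding path of states can therefore be traversed with $|\dot x_i|\le c$. ∎

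Let $U(\mu)$ be the infimum of the numbers $\bar u$ with the following property: from every state $\mathbf x\le\mathbf N-\mu\mathbf 1$ there is an admissible path on $[0,\infty)$ with $\mathbf u\le\bar u\mathbf 1$.

**Theorem 1.** *From every state in $\mathcal X$, a strict equilibrium with all regions congested is reachable, so gridlock can be avoided. If $W\neq0$, there are $c_1,c_2>0$, depending on the network, such that for all small $\mu>0$,*

$$c_1/\mu\le U(\mu)\le c_2/\mu .$$

*Proof.* See Appendix A.

Thus every network with an edge has states where stopping all admissions causes gridlock and admitting vehicles prevents it. The added vehicles congest the upstream regions and so reduce their outflow. The remaining question is whether this congestion can be undone.

## IV. Jam Clearance

Let $G=(I-W)^{-1}$ and $h_{ij}=G_{ij}/G_{ii}$. For a vehicle routed at random according to $W$ and starting in $i$, $G_{ij}$ is the expected number of visits to $j$. In the next theorem the lengths vary while $W$ and the functions $g_i$ stay fixed.

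**Theorem 2.** *The following are equivalent.*

*(i) For all lengths $L_1,\dots,L_n>0$, every state in $\mathcal X$ is clearable.*

*(ii) The capacities satisfy*

$$h_{ij}C_i\le C_j\qquad\text{for all } i\ne j. \tag{2}$$

*(iii) For each $i$ there is a vector $\mathbf q$ with $\mathbf 0\le\mathbf q\le\mathbf C$, $W^T\mathbf q\le\mathbf q$ and $q_i=C_i$.*

*If these hold, every strict equilibrium is reachable from every state in $\mathcal X$.*

*Suppose instead that $h_{ij}C_i>C_j$. Fix $\bar\rho\in(\rho_i^C,\rho_i^J)$ and all lengths except $L_i$. For all large $L_i$, region $i$ stays congested along every admissible path with $\rho_i(0)\ge\bar\rho$.*

*Proof.* See Appendix B.

**Remark 1.** Condition (2) involves the MFDs only through their capacities. If these range independently over intervals $[\underline C_i,\overline C_i]$, it holds for the whole family exactly when $h_{ij}\overline C_i\le\underline C_j$ for all $i\neq j$. The clearing input may depend on the member of the family. Taking $\mathbf q=\mathbf C$ in (iii) gives the locally verifiable sufficient condition $\sum_{j\ne i}w_{ji}C_j\le C_i$ for all $i$.

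**Remark 2.** Under (2), the regions can be decongested one at a time and in any order, even if the network has cycles. A scheme from [2] can take over once its strict equilibrium has been reached. On the other hand, a single edge $1\to2$ with $w_{12}C_1>C_2$ already produces permanent jams when $L_1$ is large.

## V. Clearing Time and Complexity

When (2) fails, a recovering region overloads another region for a while, and the excess has to be stored. Storing it can congest regions that were already free. Let $F_1=F_2=1$ and $F_k=F_{k-1}+F_{k-2}$ be the Fibonacci numbers.

**Theorem 3.** *There are constants $c,K>0$ such that for each $m\ge3$ there is a connected, planar, acyclic network with $4m-3$ regions, and a state with exactly one nonempty region, with the following properties.*

*(i) The degrees are bounded and all parameters belong to a finite set, independently of $m$. Every MFD is triangular, with critical density one quarter of jam density.*

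*(ii) The state can be cleared by time $KF_m$, with $\mathbf u\le K\mathbf 1$ and $\mathbf x\le\mathbf N-K^{-1}\mathbf 1$ throughout.*

*(iii) Every admissible path that clears the state by time $t_c$ satisfies*

$$t_c\ge cF_m,\qquad \int_0^{t_c}\mathbf 1^T\mathbf u\,dt\ge cF_m-1 .$$

*Along it, some region passes from congestion to free flow at least $F_m$ times.*

**Theorem 4.** *It is PSPACE-hard to decide whether a given state of a given network with triangular MFDs is clearable. This holds for rational data whose numerators and denominators are bounded by a polynomial in $n$.*

Both theorems are proved in Appendix E, by realizing a token game as a traffic network.

**Remark 3.** A perimeter controller that can close borders clears the state of Theorem 3 in a time independent of $m$. It isolates the jammed region, which then drains through its own trip completions. The distinction between VAC and perimeter control drawn in [2] can therefore cost an exponential factor in recovery time.

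### A. A token game

A *game* is defined on a finite set $\mathcal M$. Each $k\in\mathcal M$ has a possibly empty family of nonempty subsets of $\mathcal M$, called its *groups*, and a possibly empty set of *guards* in $\mathcal M$. For each $k$, these sets are pairwise disjoint and do not contain $k$. Their elements are the *successors* of $k$.

Let $\mathcal P_a$ be the set of predecessors of $a$. Let $d\ge2$ be an integer that bounds both the number of successors and the number of predecessors of every element.

A *position* is a set $S\subseteq\mathcal M$. An element $k\in S$ may *move* if none of its guards is in $S$ and each of its groups has an element outside $S$. The move removes $k$ and adds one such element from each group. A *winning play* is a sequence of moves that ends at the empty position.

### B. The network of a game

Set

$$\omega=(32d)^{-2},\qquad \delta=\omega^2,\qquad T=2/\delta .$$

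Take $\alpha=1/4$ if the game has no guards and $\alpha=3/4$ otherwise. Put $\beta=1-\alpha$. All lengths equal one.

Each $a\in\mathcal M$ is a *main region*, with jam accumulation $1$ and outflow

$$q_a=\min\{x_a/\alpha,\ (1-x_a)/\beta\}.$$

It sends the fraction $\omega$ of its outflow to each successor.

There are also three kinds of *side region*. They send no flow to other regions. Their MFDs are triangular, with critical accumulation one quarter of the jam accumulation. The inflow column below defines the remaining split ratios.

| Kind | One for each | Inflow | Jam accumulation | Capacity |
|---|---|---|---|---|
| Spacer | $a\in\mathcal M$ | $\omega(q_a+\sum_{k\in\mathcal P_a}q_k)$ | $3\omega/2$ | $\omega\delta^2/20$ |
| Group region | group $A$ of $k$ | $\omega(2q_k+\sum_{a\in A}q_a)$ | $\omega(2+(\lvert A\rvert-\frac14)\omega)$ | $\omega\delta^2/20$ |
| Guard region | guard $a$ of $k$ | $\omega(2q_k+q_a)$ | $\omega^4$ | $\omega(2+\omega/2)$ |

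A main region sends away at most the fraction $(5d+1)\omega<1/2$ of its outflow, so Assumption 1 holds.

A main region is *low* if $x_a\le\delta$ and *high* if $x_a\ge1-\delta$. A *discharge* of $a$ is a time interval $[s,t]$ with $x_a(s)=1-\delta$, $x_a(t)=\delta$, and $x_a$ strictly between these values on $(s,t)$. For a position $S$, let $\mathbf x^S$ equal $1-\delta$ on $S$ and zero in all other regions.

A discharge of $k$ sends about $\omega$ vehicles to each successor. A group region has too little room for all members of its group to pass these vehicles on. One member must keep some, and it can do so only by being filled from low to high. A small transfer thus forces a whole new jam, which leads to a recursion like that of the Tower of Hanoi.

**Proposition 1.** *Along any admissible path that clears $\mathbf x^S$, each discharge lasts less than $T$, and discharges of the same region start more than $9T$ apart. The list of discharges, ordered by starting time, contains a winning play from $S$ as a subsequence.*

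*Proof.* See Appendix C.

**Proposition 2.** *There is a constant $K_d$, depending only on $d$, with the following property. If there is a winning play from $S$ with $r\ge1$ moves, then $\mathbf x^S$ can be cleared by time $K_dr$, with $\mathbf u\le K_d\mathbf 1$ and $\mathbf x\le\mathbf N-K_d^{-1}\mathbf 1$ throughout.*

*Proof.* See Appendix D.

## VI. Numerical Examples

We apply Theorem 2 to the two networks of [2], with their uncertainty terms set to zero. Flows are in veh/h.

### A. The 6-region network

The capacities are $\mathbf C\approx(1578,2193,1896,1935,1770,1757)$. The local condition of Remark 1 fails at region 6. However, the following vectors verify condition (iii) for all six regions.

| $\mathbf q$ | $W^T\mathbf q$, rounded |
|---|---|
| $(C_1,C_2,1350,1100,910,C_6)$ | $(937,673,1326,1066,900,1706)$ |
| $(750,600,C_3,C_4,1000,C_6)$ | $(702,530,1049,1307,944,1567)$ |
| $(750,600,1000,1200,C_5,C_6)$ | $(741,517,872,1141,723,1399)$ |

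Every state of this network below jam density is therefore clearable.

### B. The 20-region network

Here $C_{16}>3617$, $C_{17}<2605$ and $w_{16,17}=0.6909$. An equilibrium with $q_{16}=C_{16}$ would satisfy

$$q_{17}\ge w_{16,17}C_{16}+(w_{17,12}w_{12,17}+w_{17,18}w_{18,17})q_{17}\ge2498+0.123\,q_{17}.$$

This gives $q_{17}>2800>C_{17}$, so (2) fails. With the same MFDs and a sufficiently long region 16, the network has jams that no VAC scheme can clear. We make no claim for the particular lengths used in [2].

## VII. Conclusions

In the model studied here, VAC with unrestricted nonnegative rates can always prevent gridlock. It can clear every jam, for all region lengths, exactly when each region attains its capacity in some equilibrium. In other networks, clearance may require exponentially many rounds of deliberate congestion, and deciding whether it is possible is PSPACE-hard.

The parameters in Section V were chosen to keep the estimates short and are far from calibrated values. The proof of Theorem 4 also uses main regions whose critical density is three quarters of jam density. We do not know whether it extends to diagrams that all peak below half of jam density. Other open problems are clearance by feedback under unknown MFDs, and models in which a crowded region limits its own inflow.

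## Appendix A: Proof of Theorem 1

As $\mathbf q\to\mathbf 0$ in $\mathcal Q$, we have $\mathbf x^*(\mathcal N,\mathbf q)\to\mathbf N$. Lemma 1(i) gives the first claim.

Let $B=\sum_iC_i$ and $\mathbf x\le\mathbf N-\mu\mathbf 1$. Choose $\mathbf y=\mathbf x^*(\mathcal N,\mathbf q)\ge\mathbf N-(\mu/2)\mathbf 1$. Move from $\mathbf x$ to $\mathbf y$ along a segment in time $\mu/(2B)$, and then stay at $\mathbf y$. On the segment $\dot{\mathbf x}\ge B\mathbf 1$, so the path is admissible. Its inputs are at most $B+2B\max_iN_i/\mu$, which proves the upper bound.

For the lower bound, take $i\ne j$ with $w_{ij}>0$. Choose $r>0$ such that $q_i\ge C_i/2$ whenever $|x_i-x_i^C|\le r$. Start with $x_i=x_i^C$, $x_j=N_j-\mu$ and all other regions empty.

If $\mathbf 0\le\mathbf u\le\bar u\mathbf 1$, then $|\dot x_i|\le\bar u+B$. Hence $q_i\ge C_i/2$ until time $r/(\bar u+B)$. For small $\mu$, we have $q_j\le w_{ij}C_i/4$ whenever $x_j\ge N_j-2\mu$. Therefore $\dot x_j\ge w_{ij}C_i/4$ until that time. Avoiding gridlock requires

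$$\bar u+B\ge \frac{r\,w_{ij}C_i}{4\mu}.\qquad∎$$

## Appendix B: Proof of Theorem 2

Fix $i\ne j$ and put $\mathbf z=G(\mathbf e_j-h_{ij}\mathbf e_i)$, so that $z_k=G_{kj}-G_{ki}G_{ij}/G_{ii}$. A vehicle starting in $k$ visits $i$ with probability $G_{ki}/G_{ii}$. By the Markov property, $z_k$ is its expected number of visits to $j$ before any visit to $i$. Thus

$$\mathbf z\ge\mathbf 0,\qquad z_i=0,\qquad \mathbf z^T(I-W^T)\mathbf q=q_j-h_{ij}q_i. \tag{3}$$

**(ii) is equivalent to (iii).** If $\mathbf q$ is as in (iii), then (3) gives $h_{ij}C_i\le q_j\le C_j$. Conversely, under (ii) the vector $\bar{\mathbf q}=(C_i/G_{ii})G^T\mathbf e_i$ satisfies

$$\mathbf 0\le\bar{\mathbf q}\le\mathbf C,\qquad \bar q_i=C_i,\qquad (I-W^T)\bar{\mathbf q}=2\nu\mathbf e_i, \tag{4}$$

where $\nu=C_i/(2G_{ii})>0$.

**(ii) implies (i).** Let $i\in S$. We show that some strict equilibrium with congested set $S\setminus\{i\}$ is reachable from one with congested set $S$. By Theorem 1 and Lemma 1(ii), every strict equilibrium is then reachable from every state. Taking the empty congested set gives (i).

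Fix $\mathbf p\in\mathcal Q$ and put $\mathbf q^\varepsilon=(1-\varepsilon)\bar{\mathbf q}+\varepsilon\mathbf p$ for $0<\varepsilon<1$. There is $c>0$, independent of $\varepsilon$, such that

$$c\varepsilon\mathbf 1\le\mathbf q^\varepsilon\le\mathbf C-c\varepsilon\mathbf 1,\qquad (I-W^T)\mathbf q^\varepsilon\ge c\varepsilon\mathbf 1. \tag{5}$$

Let $\Delta_\varepsilon$ be the distance between the two accumulations at which region $i$ has outflow $q_i^\varepsilon$. Since the maximizer of $g_i$ is unique, $\Delta_\varepsilon\to0$ as $\varepsilon\to0$.

Start at $\mathbf x^*(S,\mathbf q^\varepsilon)$. For a time $\Delta_\varepsilon/\nu$, prescribe

$$\dot x_i=-\nu,\qquad \dot x_j=\varepsilon C_i\quad(j\ne i).$$

Each $x_j$ with $j\ne i$ changes by $o(\varepsilon)$. By (5) and Lipschitz continuity, its initial distance from both $x_j^C$ and $N_j$ is at least a constant times $\varepsilon$. For small $\varepsilon$ it therefore stays on its branch, and $q_j=q_j^\varepsilon+o(\varepsilon)$. Also $0\le q_i-q_i^\varepsilon\le\varepsilon C_i$. From (1), (4) and (5),

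$$u_i=\nu+O(\varepsilon),\qquad u_j\ge\varepsilon C_i+c\varepsilon-w_{ij}\varepsilon C_i-o(\varepsilon).$$

Both are positive for small $\varepsilon$. At the end, region $i$ is on its free-flow branch. The final outflow vector is $\mathbf q^\varepsilon+o(\varepsilon)$, which lies in $\mathcal Q$ by (5).

**Failure of (ii).** Suppose $h_{ij}C_i>C_j$. Choose $\rho'\in(\rho_i^C,\bar\rho]$ with $\theta=h_{ij}g_i(\rho')-C_j>0$.

Suppose an admissible path with $\rho_i(0)\ge\bar\rho$ reaches $\rho_i^C$. Then there is an interval on which $\rho_i$ goes from $\rho'$ to $\rho_i^C$ and stays between them. Its length is at least $L_i(\rho'-\rho_i^C)/C_i$, because $\dot x_i\ge-C_i$. On this interval, (1) and (3) give

$$\tfrac{d}{dt}\mathbf z^T\mathbf x\ge h_{ij}q_i-q_j\ge\theta .$$

Hence $\theta L_i(\rho'-\rho_i^C)/C_i\le\mathbf z^T\mathbf N$. The right side does not depend on $L_i$, since $z_i=0$. This is impossible for large $L_i$, which proves the last claim and shows that (i) implies (ii). ∎

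## Appendix C: Proof of Proposition 1

Write $V_a(J)=\int_Jq_a\,dt$. On an interval $J$ of length at most $10T$, a spacer or group region releases at most $\omega\delta$. Since it does not reach gridlock,

$$V_a(J)+\sum_{k\in\mathcal P_a}V_k(J)\le\tfrac32+\delta \tag{6}$$

for every main region $a$, and

$$2V_k(J)+\sum_{a\in A}V_a(J)\le2+(|A|-\tfrac14)\omega+\delta \tag{7}$$

for every group $A$ of $k$.

**Step 1: Discharges are short and separated.** A main region that is neither low nor high has outflow at least $\delta$. Since $\delta T=2$, (6) shows that it is low or high at some time in every open interval of length $T$. In particular, discharges last less than $T$.

A discharge releases at least $1-2\delta$, and $2(1-2\delta)>3/2+\delta$. By (6), we obtain:

(Sep) Any two distinct discharges of regions in $\{a\}\cup\mathcal P_a$ start more than $9T$ apart.

Now fix a discharge $[s,t]$ of $k$, and put $J=[s-T,s+2T]\cap[0,\infty)$. For each successor $a$, choose an interval $J_a$ with $[s,t]\subseteq J_a\subseteq J$ such that $a$ is low or high at each endpoint. This is also possible when $s<T$, because every main region is low or high at time zero.

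**Step 2: Each group of $k$ has a member $a$ that is low at the start of $J_a$ and high at its end.** If $a$ does not have this property, then $x_a$ increases by at most $\delta$ over $J_a$. Hence

$$V_a(J)\ge\omega(1-2\delta)-\delta\ge\omega-2\delta .$$

If this held for all members of a group, (7) and $V_k(J)\ge1-2\delta$ would give $\omega/4\le(2d+5)\delta$. This is false by the choice of $\omega$.

**Step 3: Each guard $a$ of $k$ is low at some time in $J_a$.** Here $\alpha=3/4$. Suppose the claim fails, so that $a$ is high at the start of $J_a$. By (6), $V_a(J_a)\le1/2+3\delta$. Thus $x_a\ge1/2-4\delta\ge3/8$ on $J_a$. With $y=(1-x_a)/\beta$, this gives

$$q_a\ge\min\{1/2,\,y\}\quad\text{on }J_a. \tag{8}$$

For this step only, shift time so that $0$ is the last time in the discharge with $x_k=\alpha$. From then until the discharge ends at time $t$, we have $\alpha\dot q_k\ge-q_k$. So $q_k(r)\ge e^{-r/\alpha}$ on $[0,t]$.

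At $r=t$ this gives $e^{-t/\alpha}\le\delta/\alpha\le2\delta$. Consequently $t>1$, and $q_k(r)\ge e^{-r/\alpha}-2\delta$ for all $r\ge0$.

At all times, $y>0$ and $\beta\dot y\le q_a-\omega q_k\le y-\omega q_k$. Integrating and using $\alpha+\beta=1$,

$$y(r)\ge\frac\omega\beta\int_r^\infty e^{-(r'-r)/\beta}q_k(r')\,dr'\ge\omega(\alpha e^{-r/\alpha}-2\delta).$$

For $0\le r\le\omega/32$ we have $e^{-r/\alpha}\ge1-\omega/24$. With (8), it follows that

$$2q_k+q_a\ge2-\frac\omega{12}+\omega\Big(\frac34-\frac\omega{32}-2\delta\Big)\ge2+\frac{5\omega}8 .$$

The inflow of the guard region thus exceeds its capacity by at least $\omega^2/8$ for a time $\omega/32$. It gains at least $\omega^3/256>\omega^4$, which contradicts admissibility.

**Step 4: Extracting a play.** High regions are congested, so all discharges start before the clearing time. By (Sep), there are finitely many. Go through them in order of starting time, breaking ties arbitrarily, and begin with position $S$.

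Skip a discharge if its region is not in the current position. Otherwise remove that region and add, from each of its groups, a member given by Step 2.

We check that this is a legal move. Let the discharge belong to $k$ and start at $s$. By Steps 2 and 3, each guard or chosen group member $a$ is low at some time $t'\in[s-T,s+2T]$. Suppose $a$ is in the current position. There are two cases.

- Region $a$ has been in the position from the beginning. It is high at time zero, so one of its discharges starts in $[0,t']$. By (Sep), that discharge starts before $s$. It would have removed $a$.
- Region $a$ was last added at a discharge of a predecessor starting at $s'$. By (Sep), $s'<s-9T$. By Step 2, $a$ is high at some $t''\in[s',s'+2T]$, and $t''<t'$. A discharge of $a$ therefore starts in $[t'',t']$. By (Sep), it starts strictly between $s'$ and $s$. It would have removed $a$.

Both cases are contradictory, so the move is legal.

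Finally, by Step 1 every main region is low at arbitrarily late times, since none is high after the clearing time. Hence every initial or added element discharges after it enters the position, and is then removed. The final position is empty. ∎

## Appendix D: Proof of Proposition 2

Put $\kappa=8d\omega^2$ and $E(t)=e^{-|t|/2}$. We use a small parameter $\sigma>0$. All $O(\cdot)$ and $o(1)$ estimates refer to $\sigma\to0$ and are uniform over games with the given $d$. Thus $\sigma$ can be fixed in terms of $d$ alone.

Side regions receive no admissions. They do not affect the main regions, so we first construct the path of the main regions.

For a position $S$, let $\mathbf b^S$ have entries $1-\beta\sigma$ on $S$ and $\alpha\sigma$ on $\mathcal M\setminus S$. All main outflows then equal $\sigma$, so $\mathbf b^S$ can be held with inputs at least $(1-d\omega)\sigma$. We realize a move of $k$ from $S$ to $S'$ by a path from $\mathbf b^S$ to $\mathbf b^{S'}$.

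**Step 1: An ideal manoeuvre.** Define the following functions on $\mathbb R$.

| Function | $t\le0$ | $t>0$ | Integral |
|---|---|---|---|
| $P$ | $e^{t/\beta}$ | $e^{-t/\alpha}$ | $1$ |
| $R^{\rm low}$ | $\beta e^{t/\beta}$ | $(\beta+t/\alpha)e^{-t/\alpha}$ | $1$ |
| $R^{\rm high}$ | $(\alpha-t/\beta)e^{t/\beta}$ | $\alpha e^{-t/\alpha}$ | $1$ |
| $R^{\rm fill}$ | $\beta e^{t/\beta}$ | $\alpha e^{-t/\alpha}$ | $\alpha^2+\beta^2=5/8$ |

Each lies between $0$ and $2E$, because $(1+s)e^{-s}\le2e^{-s/2}$ for $s\ge0$. Their derivatives are $O(E)$ for $t\neq0$.

For a successor $a$ of $k$, let $R_a$ be $R^{\rm high}$ if $a\in S$, $R^{\rm fill}$ if $a\in S'\setminus S$, and $R^{\rm low}$ otherwise. For the other regions $a\ne k$, let $R_a=0$. Prescribe

$$q_k=\sigma+\kappa E+(1-\sigma-\kappa)P,\qquad q_a=\sigma+\kappa E+\omega R_a\quad(a\ne k).$$

Place a region on its congested branch if it belongs to $S$ (for $t\le0$) or to $S'$ (for $t>0$). Otherwise use its free-flow branch. Since $q_k(0)=1$, the accumulation $x_k$ is continuous. The only discontinuities are upward jumps at time zero in the regions of $S'\setminus S$.

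The quantity $\dot x+q$ equals $Dq$, where $Dq=q+\alpha\dot q$ on the free-flow branch and $Dq=q-\beta\dot q$ on the congested branch. Direct differentiation gives $DP=0$ in region $k$, and $DR_a=P$ in each successor $a$. On either branch, $DE\ge E/2$.

The flow into a main region from its predecessors is at most $d\omega(\sigma+(\kappa+2\omega)E)$, plus $\omega P$ if it is a successor of $k$. Hence, for every main region and $t\ne0$,

$$u_a\ge(1-d\omega)\sigma+\Big(\frac\kappa2-d\omega\kappa-2d\omega^2\Big)E\ge\frac{3\sigma}4 .$$

**Step 2: Finite duration and bounded inputs.** Let $T_1=4\ln(1/\sigma)$. Multiply each $q_a-\sigma$, including $a=k$, by the piecewise linear cutoff that equals one for $|t|\le T_1$ and zero for $|t|\ge T_1+1$. Since $E(T_1)=\sigma^2$, the inputs change by $O(\sigma^2)$ and remain at least $\sigma/2$. The manoeuvre now runs from $\mathbf b^S$ to $\mathbf b^{S'}$ in time $2T_1+2$.

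To remove the jumps, let $\tau=\sigma^2$. Away from the jumps, $\dot x_a\ge-q_a\ge-1$. The jumps are upward, so $\mathbf x(\tau)\ge\mathbf x(0)-\tau\mathbf 1$.

On $[0,\tau]$, replace the path by the segment from $\mathbf x(0)$ to $\mathbf x(\tau)+2\tau\mathbf 1$. Every slope is at least one and every inflow is at most $d\omega<1$, so the inputs are nonnegative.

On $[\tau,1]$, add to each accumulation an offset that decreases linearly from $2\tau$ to zero. The main MFDs are 4-Lipschitz, so outflows and inputs there change by $O(\sigma^2)$. The resulting path is continuous, its inputs are nonnegative and $O(\sigma^{-2})$, and $x_a\le1-\beta\sigma/2$.

**Step 3: Spacers and group regions.** Over the manoeuvre, the released volumes satisfy

$$V_k\le1+4\kappa+o(1),\qquad V_a\le\omega\int R_a+4\kappa+o(1)\quad(a\neq k).$$

Note that $4\kappa(d+2)\le64d^2\omega^2=\omega/16$.

Each group $A$ of $k$ has a member with profile $R^{\rm fill}$. Its group region therefore receives at most

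$$\omega\Big(2+\big(|A|-\tfrac38\big)\omega+\frac\omega{16}\Big)+o(1)=N-\frac{\omega^2}{16}+o(1),$$

where $N$ is its jam accumulation.

Every spacer and every other group region gets at most the fraction $\omega$ of $q_k$. It receives at most $\omega(1+(d+2)\omega+\omega/16)+o(1)\le5\omega/4$, which is smaller than $N-\omega^2/16$.

So any spacer or group region that starts at or below the threshold $\omega^2/64$ stays below $N-\omega^2/32$.

**Step 4: Guard regions.** Here $\beta=1/4$. A guard $a$ of $k$ lies outside $S\cup S'$, so its profile is $R^{\rm low}$. The function $2P+\omega R^{\rm low}$ has its maximum $2+\omega/4$ at zero. Outside $[0,\tau]$, we therefore have

$$2q_k+q_a\le2+\omega/4+3\kappa+o(1)\le2+3\omega/8 .$$

Every other guard region gets at most the fraction $\omega$ of $q_k$, and its inflow is below $2\omega$ outside $[0,\tau]$.

Thus, outside $[0,\tau]$, the inflow of each guard region is at most the fraction $\theta=(2+3\omega/8)/(2+\omega/2)<1$ of its capacity. If it starts at or below the threshold $\theta x^C$, it stays at or below $\theta x^C+O(\tau)<x^C$.

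**Step 5: Concatenation.** After a manoeuvre, hold the main regions at $\mathbf b^{S'}$. Each side region then has inflow at most $\sigma$. Between its threshold and the upper bound found in Step 3 or 4, its outflow is bounded below by a positive constant depending only on $d$. For small $\sigma$, it returns to its threshold within a time depending only on $d$, and does not exceed it again during the rest.

To start the play, move from $\mathbf x^S$ to $\mathbf b^S$ along a segment in time $\sigma/4$. All main slopes are at least one, so the inputs are nonnegative. Each side region receives $O(\sigma)$ and stays below its threshold.

Perform the $r$ manoeuvres, each followed by a rest, and then remain at $\mathbf b^\emptyset$. All thresholds are below the critical accumulations, so the state is cleared. The duration per move, the input bound and the distance from jam depend only on $d$. ∎

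## Appendix E: Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Take $\mathcal M=\{1,\dots,m\}$ with no guards. The groups of $k$ are the singletons $\{k+1\}$ and $\{k+2\}$, where these indices exist. Then $d=2$ and $\alpha=1/4$. Start from $S=\{1\}$.

The network has $m$ main regions, $m$ spacers and $2m-3$ group regions. It is connected and acyclic, and it satisfies (i).

For planarity, draw the main regions as a strip of triangles $\{k,k+1,k+2\}$, and put the spacer of $k+2$ inside that triangle. Every remaining side region has one neighbour or two adjacent neighbours, so it can be drawn beside an edge.

The largest element of a position can always move, and each move decreases $\sum_{k\in S}2^{-k}$. Hence a winning play exists. In any winning play, let $f_k$ be the number of moves of $k$. An element moves once for each time it enters the position, so $f_1=f_2=1$ and $f_k=f_{k-1}+f_{k-2}$. Thus $f_k=F_k$, and the play has $F_{m+2}-1\le3F_m$ moves. Proposition 2 gives (ii).

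By Proposition 1, every clearing path has at least $F_m$ discharges of region $m$. They all start before $t_c$, so $t_c\ge9T(F_m-1)$.

The first $F_m-1$ of them also end before $t_c$. Each removes at least $(1-2\delta)/2\ge1/4$ from the network through trip completions. The initial total accumulation is less than one, so

$$\int_0^{t_c}\mathbf 1^T\mathbf u\,dt\ge\frac{F_m-1}4-1 .$$

Since $F_m-1\ge F_m/2$, (iii) holds with $c=1/8$. ∎

**Proof of Theorem 4.** In the sliding token problem, one is given a graph and two independent sets $Y_0,Y_1$ of equal size. A slide replaces one vertex of the current set by a neighbour, keeping the set independent. Deciding whether slides can transform $Y_0$ into $Y_1$ is PSPACE-complete [7]; see also [9].

Define a game with an element $\ell$, an element $[p]$ for each vertex, and an element $[p,p']$ for each ordered pair of adjacent vertices. Say that $p$ *owns* $[p]$ and all the elements $[p,p']$. The rules are as follows.

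- The element $[p]$ has no guards. Its only group consists of $\ell$ and all the elements $[p,p']$.
- The element $[p,p']$ has the single group $\{[p']\}$. Its guards are the elements owned by the neighbours of $p'$ other than $p$.
- The element $\ell$ has no groups. Its guards are the elements owned by vertices outside $Y_1$.

Start from $S=\{\ell\}\cup\{[p]:p\in Y_0\}$.

Suppose $Y_1$ is reachable by slides. Simulate a slide from $p$ to $p'$ by moving $[p]$ to $[p,p']$ and then moving $[p,p']$ to $[p']$. After the last slide, $\ell$ can move. Then, for each $p\in Y_1$ in turn, move $[p]$ to $\ell$ and move $\ell$. This play wins.

Conversely, consider a winning play up to its first move of $\ell$. We maintain an independent set $Y$, reachable from $Y_0$ by slides, such that each vertex of $Y$ owns an element of the position. Initially $Y=Y_0$.

- A move of $[p]$ cannot add $\ell$, which is still present. It adds another element owned by $p$, and we keep $Y$.
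- At a move of $[p,p']$ with $p\notin Y$, we also keep $Y$.
- At a move of $[p,p']$ with $p\in Y$, independence gives $p'\notin Y$. The guards show that $p$ is the only neighbour of $p'$ in $Y$. We slide $p$ to $p'$, which owns the added element.

When $\ell$ first moves, its guards force $Y\subseteq Y_1$. The sizes agree, so $Y=Y_1$.

By Propositions 1 and 2, $\mathbf x^S$ is clearable exactly when $Y_1$ is reachable from $Y_0$. Take $d=\max\{2,|\mathcal M|\}$. The network can then be constructed in polynomial time, and all numerators and denominators are polynomially bounded. ∎

## References

[1] C. F. Daganzo, "Urban gridlock: Macroscopic modeling and mitigation approaches," *Transportation Research Part B*, vol. 41, no. 1, 2007.

[2] M. Ramp, A. Kasis, and S. Timotheou, "Stability of vehicular admission control schemes in urban traffic networks under modelling uncertainty," arXiv:2601.00732, 2026.

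[3] J. Haddad and N. Geroliminis, "On the stability of traffic perimeter control in two-region urban cities," *Transportation Research Part B*, vol. 46, no. 9, 2012.

[4] M. Kontorinaki, I. Karafyllis, and M. Papageorgiou, "Global exponential stabilization of acyclic traffic networks," arXiv:1610.05890, 2016.

[5] G. Como, "On resilient control of dynamical flow networks," arXiv:1701.03614, 2017.

[6] R. C. Carlson, I. Papamichail, M. Papageorgiou, and A. Messmer, "Optimal mainstream traffic flow control of large-scale motorway networks," *Transportation Research Part C*, vol. 18, no. 2, 2010.

[7] R. A. Hearn and E. D. Demaine, "PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation," *Theoretical Computer Science*, vol. 343, 2005.

[8] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Mathematics of Operations Research*, vol. 24, no. 2, 1999.

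[9] D. Lokshtanov and A. E. Mouawad, "The complexity of independent set reconfiguration on bipartite graphs," *ACM Transactions on Algorithms*, vol. 15, no. 1, article 7, 2018.
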